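# Fitting a Least Squares Continuous Curve of Three Linear Segments in Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $n$ weighted points in the plane be given in the order of their distinct abscissae. The $k$-linear fit problem asks for a continuous curve of at most $k$ linear segments, with freely placed knots, that minimizes the weighted sum of squared errors. Kundu and Ubhaya solved the case $k=2$ in $O(n)$ time. For larger fixed $k$, the best exact bound known to us is the $O(n^{k-1})$ of Hudson's enumeration. We solve the case $k=3$ exactly by a randomized algorithm whose expected time is $O(n)$ on every input. It rests on a quadrangle inequality for the angles between hinge functions. For every fixed $k$, we also give a deterministic algorithm of complexity $O(n^{\lceil k/2\rceil}\alpha(n)\log n)$, where $\alpha$ is the inverse Ackermann function, and we extend the weight splitting theorem of Kundu and Ubhaya to all $k$. Time is counted in real arithmetic operations, comparisons, and square roots.

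**Keywords**—Least squares regression, Piecewise linear continuous curve, Free knots, Quadrangle inequality, Algorithms, Complexity.

## 1. INTRODUCTION

A broken line is a natural model for data whose trend changes a few times at unknown places. When those places are prescribed, the fit is an ordinary regression. When they are free, the problem is nonconvex, and continuity couples the choice of each break to all the others.

### The k-Linear Fit Problem

We are given points $p_i=(x_i,y_i)$ with $x_1<\dots<x_n$ and weights $w_i>0$. A *$k$-linear curve* is a continuous function $f$ on $[x_1,x_n]$ made of at most $k$ linear segments. The abscissae at which segments meet are its *knots*; they need not be among the $x_i$. We seek a $k$-linear curve minimizing

$$E(f)=\sum_{i=1}^n w_i\,(y_i-f(x_i))^2 .$$

Interpolation is possible when $k\ge n-1$, so we assume $2\le k<n-1$. Arithmetic operations, comparisons, square roots, and random choices have unit cost.

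Kundu and Ubhaya [1] showed that an optimal two-linear fit consists of two regression lines, possibly sharing the weight of one point, and they computed it in $O(n)$ time. For general $k$, Hudson [2] tries every placement of the knots at or between the data abscissae. With running sums, this takes $O(n^{k-1})$ time for fixed $k$. The later exact methods of [3] and [4] also enumerate placements. Aronov et al. [5] give exact algorithms for one knot and approximation schemes for several. The dynamic programs of [6,7] restrict the knots to a given finite set, and Narula and Dey [8] treat one knot shared by many series. We know of no earlier exact algorithm with a bound $o(n^{k-1})$ for any $k\ge3$.

We prove the following.

- An optimal three-linear fit can be found in $O(n)$ expected time (Theorem 4.5). The answer is always exact, and the expectation is over the algorithm's own random choices. This replaces $O(n^2)$ by a bound of optimal order.
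- For every fixed $k$, an optimal fit can be found deterministically in $O(n^{\lceil k/2\rceil}\alpha(n)\log n)$ time (Theorem 4.7). This lowers the exponent $k-1$ for every $k\ge4$.
- The weight splitting of [1] holds for every $k$ (Theorem 2.2).

The main new ingredient is in Section 3. The question whether two knots can achieve a given error is an additive inequality between three angles, and the only angle that depends on both knots satisfies a quadrangle inequality. This makes matrix searching [9–11] applicable. We combine it with random pruning in the manner of Chan [12]. The algorithm for general $k$ uses the meet-in-the-middle idea of Horowitz and Sahni [13] and lower envelopes of parabolas as in [6,7].

## 2. BASIC OBSERVATIONS AND RESULTS

We identify a function with its vector of values at $x_1,\dots,x_n$ and put $\langle f,g\rangle=\sum w_if(x_i)g(x_i)$. Thus $E(f)=\|y-f\|^2$. Let $h_a(x)=\max(x-a,0)$ be the *hinge* at $a$. As vectors,

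$$h_a=(1-t)h_{x_i}+t\,h_{x_{i+1}}\qquad\text{if } a=(1-t)x_i+tx_{i+1},\ 0\le t\le1. \tag{2.1}$$

Every vector has a unique representation $f=\ell+\sum_{i=2}^{n-1}c_ih_{x_i}$ with $\ell$ linear. Here $c_i$ is the change of slope at $x_i$ of the polygon through the values of $f$.

A *block* is a subset $\{i\}$ or $\{i,i+1\}$ of $\{2,\dots,n-1\}$, and a *pattern* $P$ is a set of disjoint blocks. Let $V(P)$ be the space of vectors with $c_i=0$ outside the blocks. A vector in $V(P)$ *conforms* to $P$ if $c_ic_{i+1}\ge0$ for each block $\{i,i+1\}$. The following lemma is a form of Hudson's characterization [2]; see also [3].

**LEMMA 2.1.**

*(a) A vector comes from a $k$-linear curve if and only if it conforms to a pattern of at most $k-1$ blocks.*

*(b) There are an optimal $f$ and such a pattern $P$, to which $f$ conforms, such that $c_i\neq0$ throughout the blocks and $f$ is the orthogonal projection of $y$ on $V(P)$.*

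PROOF. (a) By (2.1), each block of a conforming vector can be replaced by one hinge.

Conversely, let $f=\ell+\sum d_lh_{a_l}$, with at most $k-1$ terms and $d_l\ne0$. Since $h_{x_1}$ is linear and $h_{x_n}$ is zero on the data, (2.1) lets us assume $a_l\in[x_2,x_{n-1}]$. Join the indices $i$ and $i+1$ whenever a knot lies strictly between $x_i$ and $x_{i+1}$. Consider a resulting maximal run of $s$ indices. The interval it spans contains at least $s-1$ knots, and only these contribute to its coefficients $c_i$. If it contains at least $s$ knots, use $s$ single blocks. If $s=1$ and it contains none, use no block.

Otherwise, the run has exactly one knot inside each of its gaps and no others. Its $c_i$ cannot alternate strictly in sign. If they did, induction from the left would give each $d_l$ the sign of the coefficient at the left end of its gap, whereas the last $d_l$ has the sign of the last coefficient. So two neighbors have a nonnegative product. Pairing them covers the run with $s-1$ blocks.

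(b) By (a), the admissible vectors form a finite union of closed cones, so an optimal $f$ exists. Remove from its pattern the indices with $c_i=0$. All vectors of $V(P)$ near $f$ then conform to $P$. Hence $f$ is a local, and therefore global, minimizer of $E$ on $V(P)$. ∎

The curves that we construct have a data point over every segment, as is required in [1]. The next result is not needed for the algorithms. It shows that the structure found in [1] persists for any number of segments.

**THEOREM 2.2.** *Let $f$ be an optimal $k$-linear curve whose slope changes at the knots $a_1<a_2<\cdots$ in $(x_1,x_n)$. For each knot $a_l$ equal to some $x_j$, there is $\lambda_l\in[0,1]$ with the following property. If $p_j$ is given weight $\lambda_lw_j$ in the segment to its left and $(1-\lambda_l)w_j$ in the segment to its right, then every segment is a least squares line for the points over it.*

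PROOF. Write $f=\ell+\sum d_lh_{a_l}$, $\varepsilon_i=w_i(y_i-f(x_i))$, and $\Phi(a)=\sum\varepsilon_ih_a(x_i)$. Varying $\ell$ and $d_l$ gives $\sum\varepsilon_i=\sum\varepsilon_ix_i=0$ and $\Phi(a_l)=0$.

Moving $a_l$ to $a$ changes $E$ by $-2d_l\Phi(a)+O((a-a_l)^2)$. Hence the one-sided derivatives of $\Phi$ at $a_l$ have a nonpositive product. They are $-\sum_{x_i\ge a_l}\varepsilon_i$ and $-\sum_{x_i>a_l}\varepsilon_i$. If $a_l$ is not a data abscissa, they coincide and so vanish. If $a_l=x_j$, then $(1-\lambda_l)\varepsilon_j+\sum_{i>j}\varepsilon_i=0$ for some $\lambda_l\in[0,1]$.

In both cases the weighted residuals to the right of $a_l$, after splitting, have sum zero. Since $\Phi(a_l)=0$, their first moment is zero too. The same is true of the whole data set. Subtracting consecutive pairs of these equations gives the normal equations of each segment. ∎

## 3. MAIN RESULTS

In this section $k=3$, so $n\ge5$. Let $r$ and $\psi_a$ be the components of $y$ and $h_a$ orthogonal to the linear functions, and put $\varphi_i=\psi_{x_i}$. The vectors $\varphi_2,\dots,\varphi_{n-1}$ form a basis of that orthogonal complement. Let $I_i=[x_i,x_{i+1}]$ for $2\le i\le n-2$. For $a,b\in[x_2,x_{n-1}]$, define

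$$e_a=\psi_a/\|\psi_a\|,\qquad \theta(a,b)=\arccos\langle e_a,e_b\rangle .$$

**THEOREM 3.1.** *If $x_2\le a\le a'\le x_l\le b\le b'\le x_{n-1}$ for some $l$, then*

$$\theta(a,b)+\theta(a',b')\ \ge\ \theta(a,b')+\theta(a',b).$$

PROOF. The data abscissae cut $[a,a']\times[b,b']$ into rectangles, each contained in some $I_i\times I_j$ with $i<j$. The inequality is additive over these rectangles, and $\theta$ is continuous. It therefore suffices to prove $\partial_a\partial_b\theta\ge0$ in the interior of $I_i\times I_j$. There $e_a$ and $e_b$ are linearly independent, so $\theta$ is smooth and $\sin\theta>0$.

Let $V$ be the span of $1,x,h_a,h_b$, and let $Q$ be the orthogonal projection on $V^\perp$. Write $\dot e_a,\dot e_b$ for the derivatives of $e_a,e_b$. Differentiating $\cos\theta=\langle e_a,e_b\rangle$ gives

$$\langle\dot e_a,e_b\rangle=-\sin\theta\,\partial_a\theta,\qquad \langle e_a,\dot e_b\rangle=-\sin\theta\,\partial_b\theta,$$

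$$\langle\dot e_a,\dot e_b\rangle=-\cos\theta\,\partial_a\theta\,\partial_b\theta-\sin\theta\,\partial_a\partial_b\theta .$$

The vector $\dot e_a$ is orthogonal to $e_a$ and to the linear functions. Its projection on $V$ is therefore $-\partial_a\theta\,(e_b-\cos\theta\,e_a)/\sin\theta$, and symmetrically for $\dot e_b$. These two projections have inner product $-\cos\theta\,\partial_a\theta\,\partial_b\theta$.

Let $s_i$ be the vector that is $0$ at $x_1,\dots,x_i$ and $1$ elsewhere. Since $\partial_ah_a=-s_i$ and $\partial_bh_b=-s_j$, we obtain

$$\sin\theta\,\partial_a\partial_b\theta=-\langle Q\dot e_a,Q\dot e_b\rangle=-\frac{\langle Qs_i,Qs_j\rangle}{\|\psi_a\|\,\|\psi_b\|}. \tag{3.1}$$

It remains to show that $\langle Qs_i,Qs_j\rangle\le0$. Put $z=Qs_i$. Let $D_1,D_2,D_3$ be the sets of indices of the data to the left of $a$, between $a$ and $b$, and to the right of $b$. On $D_2$ and $D_3$, the vector $z$ agrees with linear functions $z_2$ and $z_3$ satisfying $z_2(b)=z_3(b)$. For linear $\ell$, set

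$$T_m(\ell)=\sum_{l\in D_m}w_l\,z(x_l)\,\ell(x_l),\qquad t_m=T_m(1).$$

The space $V$ contains $\max(a-x,0)$, $h_b$, and all linear functions, and $z\perp V$. Hence

$$T_1(\ell)=t_1\ell(a),\qquad T_3(\ell)=t_3\ell(b),\qquad T_2(\ell)=-t_1\ell(a)-t_3\ell(b).$$

Moreover, $-t_1=t_2+t_3=\langle z,s_i\rangle=\|z\|^2\ge0$, and $t_3=\langle z,s_j\rangle=\langle Qs_i,Qs_j\rangle$.

Suppose that $t_3>0$. Then $z$ is not identically zero on $D_3$, so $t_3z_3(b)=T_3(z_3)>0$. Thus $z_2(b)>0$. Next, $T_2(x-a)=-t_3(b-a)<0$, so $z_2$ is negative somewhere in $(a,b)$. By linearity, $z_2(a)<0$. But then

$$0\le T_2(z_2)=-t_1z_2(a)-t_3z_2(b)<0,$$

a contradiction. Hence $t_3\le0$, and (3.1) completes the proof. ∎

We now fix signs $\sigma,\tau\in\{1,-1\}$ for the two changes of slope and confine each knot to one interval.

**SUBPROBLEM $\mathrm{SP}_{ij}$, $2\le i<j\le n-2$.** Project $r$ on the cone $K_{ij}$ generated by $\sigma\varphi_i,\sigma\varphi_{i+1},\tau\varphi_j,\tau\varphi_{j+1}$. Denote the length of the projection by

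$$v_{ij}=\max\{\langle r,g\rangle: g\in K_{ij},\ \|g\|\le1\}.$$

By (2.1), $K_{ij}$ is the union of the cones generated by $\sigma e_a$ and $\tau e_b$, over $a\in I_i$ and $b\in I_j$. Adding the projection to the regression line of the data gives the best curve with these knot intervals and signs. Its error is $\|r\|^2-v_{ij}^2$.

Since $n\ge5$, the blocks of any pattern with at most two blocks can be placed, in order, in sets $\{i,i+1\}$ and $\{j,j+1\}$ with $i<j$. By Lemma 2.1, the three-linear fit problem is thus to maximize $v_{ij}$ over $i$, $j$, $\sigma$, and $\tau$.

Let $\gamma_0$ be the greatest length of the projection of $r$ on a plane $\operatorname{span}(\varphi_i,\varphi_{i+1})$. It is attained by a three-linear curve. If $\gamma_0=0$, the data are collinear, so assume $\gamma_0>0$. For a threshold $\gamma\ge\gamma_0$ and $q=\pm e_a$, the angle

$$\beta(q)=\arccos(\langle r,q\rangle/\gamma)$$

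is well defined. Let $\omega(a,b)$ be the angle between $\sigma e_a$ and $\tau e_b$. It equals $\theta(a,b)$ if $\sigma=\tau$, and $\pi-\theta(a,b)$ otherwise. For $x_2\le a\le x_j$, put

$$A(a,j)=\max_{b\in I_j}\,[\,\omega(a,b)-\beta(\tau e_b)\,].$$

**THEOREM 3.2.** *Let $\gamma\ge\gamma_0>0$.*

*(a) For $i<j$, we have $v_{ij}>\gamma$ if and only if $A(a,j)>\beta(\sigma e_a)$ for some $a\in I_i$.*

*(b) If $a\le a'\le x_j$ and $j<j'$, then $\sigma\tau\,[A(a,j)+A(a',j')-A(a,j')-A(a',j)]\ge0$.*

PROOF. (a) Let $p=\sigma e_a$, $q=\tau e_b$, and $\omega=\omega(a,b)$. It suffices to show that the cone generated by $p$ and $q$ contains a vector $g$ with $\langle r,g\rangle>\gamma\|g\|$ if and only if $\omega>\beta(p)+\beta(q)$. If $\omega$ is $0$ or $\pi$, both statements are false. Otherwise, the unit vectors of the cone are

$$g(t)=\frac{\sin(\omega-t)\,p+\sin t\;q}{\sin\omega},\qquad 0\le t\le\omega,$$

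and

$$\frac{\langle r,g(t)\rangle}{\gamma}=\frac{\sin(\omega-t)\cos\beta(p)+\sin t\cos\beta(q)}{\sin\omega}. \tag{3.2}$$

If $\omega>\beta(p)+\beta(q)$, choose $t$ with $\beta(p)<t<\omega-\beta(q)$. Then $\cos\beta(p)>\cos t$ and $\cos\beta(q)>\cos(\omega-t)$, so (3.2) exceeds $1$.

If $\omega\le\beta(p)+\beta(q)$, put $t_0=\min(\beta(p),\omega)$. Then $\cos\beta(p)\le\langle g(t_0),p\rangle$ and $\cos\beta(q)\le\langle g(t_0),q\rangle$. Hence (3.2) is at most $\langle g(t_0),g(t)\rangle\le1$ for every $t$.

(b) If $\sigma=\tau$, take $b\in I_j$ attaining $A(a',j)$ and $b'\in I_{j'}$ attaining $A(a,j')$. By Theorem 3.1, exchanging $b$ and $b'$ does not decrease the sum of these two values. The new sum is at most $A(a,j)+A(a',j')$. If $\sigma\ne\tau$, then $\omega$ satisfies the reverse inequality, and we argue in the same way from the points attaining $A(a,j)$ and $A(a',j')$. ∎

## 4. ALGORITHM AND COMPUTATIONS

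We first compute the running sums of $w_i$, $w_ix_i$, $w_ix_i^2$, $w_iy_i$, $w_ix_iy_i$, and $w_iy_i^2$ in $O(n)$ time. Any inner product among $1$, $x$, $y$, and the $h_{x_i}$, over any range of consecutive points, is then available in $O(1)$ time. So are the inner products among $r$ and the $\varphi_i$.

Each $\mathrm{SP}_{ij}$ takes $O(1)$ time. Project $r$ on the span of each linearly independent subset of the four generators, and take the longest projection with nonnegative coefficients. The knots are recovered from (2.1).

Each $A(x_i,j)$ with $i<j$ also takes $O(1)$ time. Let $\bar p$ and $\rho$ be the projections of $\sigma e_{x_i}$ and $r/\gamma$ on $\Pi=\operatorname{span}(\varphi_j,\varphi_{j+1})$. Put

$$\mu=(1-\|\bar p\|^2)^{1/2}>0,\qquad \nu=(1-\|\rho\|^2)^{1/2}\ge0 .$$

We must maximize $\arccos\langle\bar p,q\rangle-\arccos\langle\rho,q\rangle$ over an arc of the unit circle of $\Pi$. If $\dot q$ is the unit tangent, the derivative is

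$$\frac{\langle\rho,\dot q\rangle}{\sqrt{\nu^2+\langle\rho,\dot q\rangle^2}}-\frac{\langle\bar p,\dot q\rangle}{\sqrt{\mu^2+\langle\bar p,\dot q\rangle^2}} .$$

It vanishes or fails to exist only where $\langle\mu\rho-\nu\bar p,\dot q\rangle=0$. If $\mu\rho=\nu\bar p$, then $\rho=\bar p$ and the function is zero. Otherwise, we need only examine the ends of the arc and the unit multiples of $\mu\rho-\nu\bar p$ that lie on it.

We store an angle by its cosine, its sine, and its number of half turns. Angles can then be added, subtracted, and compared in $O(1)$ time without trigonometric functions.

Next, we turn to searching. Consider an array $M(a,j)$ whose rows $a$ form a linearly ordered set, possibly infinite, and whose columns $j$ form a finite ordered set $C$. We call it a *Monge staircase* if the following conditions hold.

1. Each row is defined on a nonempty terminal segment of $C$, and these segments do not grow from one row to a later one.
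2. For $j<j'$, the difference $M(a,j')-M(a,j)$ is nondecreasing in $a$ wherever it is defined (type $+$), or all these differences are nonincreasing (type $-$).

A column is *best* for a row if it attains the maximum of that row. The next lemma is the usual interpolation step of matrix searching [9,10], in a form that permits a continuum of rows.

**LEMMA 4.1.** *Let the rows of a Monge staircase be divided into consecutive groups $G_1,\dots,G_m$, with all rows of $G_t$ defined on the same columns $C_t$. Suppose that $G_t$ has a first row $a_t$, for which a best column $j_t$ is known. In $O(m+|C|)$ time, we can form lists $J_t\subseteq C_t$ of total length at most $m+|C|$ such that $J_t$ contains a best column for every row of $G_t$.*

PROOF. Consider type $+$. If $j_{t+1}<j_t$, then $j_t$ is also best for $a_{t+1}$. So we may assume $j_1\le\dots\le j_m$, and we put $j_{m+1}=\max C$. In a row of $G_t$, no column below $j_t$ beats $j_t$, and no column above $j_{t+1}$ beats $j_{t+1}$. Take $J_t=C\cap[j_t,j_{t+1}]$.

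For type $-$, process $t=m,\dots,1$ with a stack whose smallest column is on top. At step $t$, push the columns of $C_t\setminus C_{t+1}$, where $C_{m+1}=\emptyset$. Then pop all columns smaller than $j_t$. Let $j_t'$ be the new top, and let $J_t$ consist of $j_t'$ and the columns just popped. The bounds on time and length are clear.

We maintain this invariant after step $t$: in $a_t$ and all earlier rows, each popped column is no better than the smallest column on the stack that exceeds it. Pushing preserves the invariant, since the new columns are smaller than all previous ones.

At step $t$, either $j_t'=j_t$ or $j_t$ was popped earlier. In both cases the invariant from step $t+1$ shows that $j_t'$ is best for $a_t$. The columns popped now are therefore no better than $j_t'$ in $a_t$, and hence in earlier rows. This gives the invariant for step $t$.

Finally, every row of $G_t$ has a best column on the stack before the popping at step $t$. Columns above $j_t'$ do not beat $j_t'$ in $a_t$, and hence do not beat it in any row of $G_t$. Thus $J_t$ contains a best column for each such row. ∎

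The following result is due to Chan [11]. We include a proof by sampling because we need to know that it only adds, subtracts, and compares entries.

**LEMMA 4.2.** *Best columns for all rows of a Monge staircase with $m$ rows and $m'$ columns can be found in $O(m+m')$ expected time, if entries can be evaluated, added, subtracted, and compared in $O(1)$ time.*

PROOF. If $\min(m,m')\le100$, inspect all entries. Otherwise, divide the rows into consecutive groups of $100$, the last possibly smaller. Let $\bar M$ consist of the first row of each group, restricted to the columns on which the whole group is defined. It has $\bar m\le m/50$ rows.

Once $\bar M$ is solved, Lemma 4.1 solves $M$ in $O(m+m')$ further time. Indeed, each row need only be scanned on its group's list and on the columns defined for some but not all rows of its group. A column is of the latter kind for at most one group. We call this reduction *thinning*.

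We solve $\bar M$ in three steps.

(i) Select the last column, and each other column independently with probability $1/10$. Recursively find the maximum $u(a)$ of each row over the selected columns.

(ii) Find the set $S$ of columns $j$ with $\bar M(a,j)>u(a)$ for some $a$. For this, transpose the array $\bar M(a,j)-u(a)$, reverse both orders, and discard empty rows. The result is a Monge staircase whose row maxima determine $S$. Thinning reduces it to one recursive call with at most $m'/50$ rows and $\bar m$ columns.

(iii) Recursively solve $\bar M$ on $S$ together with the last column. In each row, keep the better of the answers from (i) and (iii).

In a given row, the expected number of columns that beat all selected ones is at most $10$. Thus the expected size of $S$ is at most $10\bar m$. Counting rows plus columns, the three calls have expected total size at most

$$\left(\bar m+\frac{m'}{10}+1\right)+\left(\bar m+\frac{m'}{50}\right)+(11\bar m+1)\le\frac{m+m'}{2},$$

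and each has size less than $m+m'$. In every call, an entry is an original entry minus a stored row term and a stored column term. Hence the work outside the calls is $O(m+m')$, and the bound follows by induction. ∎

**PROPOSITION 4.3.** *Fix $\sigma,\tau$, a threshold $\gamma\ge\gamma_0>0$, and sorted sets $R,C\subseteq\{2,\dots,n-2\}$. In $O(|R|+|C|)$ expected time, we can find all $i\in R$ and all $j\in C$ that occur in a pair $(i,j)\in R\times C$ with $i<j$ and $v_{ij}>\gamma$.*

PROOF. Discard each $i\in R$ with no larger index in $C$. Form the array whose rows are the pairs $(i,a)$ with $i\in R$ and $a\in I_i$, ordered lexicographically. Its entries are $A(a,j)$ for $j\in C$, $j>i$. By Theorem 3.2(b), it is a Monge staircase.

Lemma 4.2 finds best columns for the rows $(i,x_i)$. Lemma 4.1 then gives lists $J_i$, of total length at most $|R|+|C|$, such that $J_i$ contains a best column for every row $(i,a)$.

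Suppose that $v_{ij}>\gamma$ for some $j\in C$. By Theorem 3.2(a), $A(a,j)>\beta(\sigma e_a)$ for some $a\in I_i$. The same inequality holds for a best column $j'\in J_i$ of the row $(i,a)$, and so $v_{ij'}>\gamma$. It therefore suffices to solve $\mathrm{SP}_{ij}$ for $j\in J_i$.

To find the required indices in $C$, use the reflected data $(-x_i,y_i)$. Since $h_a$ and $\max(a-x,0)$ differ by a linear function, reflection preserves the subproblems and exchanges the roles of their two knots. ∎

**ALGORITHM 4.4** (for an optimal three-linear fit).

STEP 1. Compute the running sums for the data and for their reflection. Set $\gamma=\gamma_0$ and record a curve attaining it. If $\gamma_0=0$, stop.

STEP 2. For each of the four pairs $(\sigma,\tau)$, set $R=C=\{2,\dots,n-2\}$ and repeat the following while both sets are nonempty.

(a) Choose $i\in R$ and $j\in C$ uniformly at random. Compute $v_{ij'}$ for all $j'\in C$ with $j'>i$, and $v_{i'j}$ for all $i'\in R$ with $i'<j$. If the largest of these values exceeds $\gamma$, make it the new $\gamma$ and record its curve.

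(b) Replace $R$ and $C$ by the sets found in Proposition 4.3.

STEP 3. Output the last curve recorded. ∎

**THEOREM 4.5.** *Algorithm 4.4 always returns an optimal three-linear fit. Its expected running time is $O(n)$ for every input with $x_1<\dots<x_n$ and positive weights.*

PROOF. The recorded curve always has error $\|r\|^2-\gamma^2$, and $\gamma$ never decreases. Throughout the loop for $(\sigma,\tau)$, every pair with $v_{ij}>\gamma$ lies in $R\times C$. Each round removes the two chosen indices, so the loop ends, and then no such pair remains. This proves optimality.

At the start of a round, assign to each $i\in R$ the score $\max\{v_{ij}:j\in C,\ j>i\}$, or $-\infty$ if this set is empty. An index survives the round only if its score strictly exceeds that of the randomly chosen index. Hence the expected number of survivors is at most $|R|/2$. The same holds for $C$.

A round costs $O(|R|+|C|)$ expected time. The expected total is therefore $O(n+n/2+n/4+\cdots)=O(n)$. ∎

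We now let $k$ be any fixed integer. Put $\kappa_2=\lceil k/2\rceil-1$ and $\kappa_1=k-2-\kappa_2\le\kappa_2$. Every nonempty pattern of at most $k-1$ blocks has a *middle block* with at most $\kappa_1$ blocks to its left and at most $\kappa_2$ to its right. Below, left patterns have at most $\kappa_1$ blocks and right patterns have at most $\kappa_2$. The notation $V(P)$ and the notion of conformity refer to the range of points in question.

**ALGORITHM 4.6** (for an optimal $k$-linear fit).

STEP 1. Take the regression line of all the data as a candidate.

STEP 2. For each middle block $\{i\}$, do the following.

(a) For each left pattern $P$ in $\{2,\dots,i-1\}$, minimize the error on $p_1,\dots,p_i$ over $V(P)$, subject to the value $u$ at $x_i$. The minimizer is affine in $u$, and its error is quadratic in $u$. It conforms to $P$ on a union of $O(1)$ closed intervals. Discard those that are single points, and keep the parabolic arcs over the others.

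(b) Do the same on $p_i,\dots,p_n$ for each right pattern in $\{i+1,\dots,n-1\}$, omitting the error at $p_i$.

(c) Form the lower envelopes of the two families of arcs and minimize their sum piece by piece. Join the two corresponding halves to obtain a candidate.

STEP 3. For each middle block $\{i,i+1\}$, do the following.

(a) For each left pattern $P$ in $\{2,\dots,i-1\}$, compute the least squares fit from $V(P)$ to $p_1,\dots,p_i$, and keep it if it conforms to $P$. Let $L$ be the line through its values at $x_{i-1}$ and $x_i$.

(b) Do the same on $p_{i+1},\dots,p_n$ for each right pattern in $\{i+2,\dots,n-1\}$. Let $L'$ be the line through the fitted values at $x_{i+1}$ and $x_{i+2}$.

(c) Take as a candidate a pair of least total error among those satisfying

$$(L-L')(x_i)\cdot(L'-L)(x_{i+1})\ge0. \tag{4.1}$$

STEP 4. Output the best candidate. ∎

**THEOREM 4.7.** *For each fixed $k\ge2$, Algorithm 4.6 finds an optimal $k$-linear fit in $O(n^{\lceil k/2\rceil}\alpha(n)\log n)$ worst-case time.*

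PROOF. A candidate from Step 2 conforms to the union of its two patterns and $\{i\}$. For a candidate from Step 3,

$$c_i=\frac{(L'-L)(x_{i+1})}{x_{i+1}-x_i},\qquad c_{i+1}=\frac{(L-L')(x_i)}{x_{i+1}-x_i}.$$

Thus (4.1) is exactly the sign condition for the middle block. By Lemma 2.1(a), every candidate is a $k$-linear curve.

Now take $f$ and $P$ as in Lemma 2.1(b). If $P$ is empty, Step 1 finds $f$.

Suppose that the middle block is $\{i\}$. Either half of $f$ can be replaced by any vector in the corresponding space with the same value at $x_i$, without leaving $V(P)$. Hence both halves are the minimizers of Step 2 for $u=f(x_i)$. Their sign conditions hold strictly, so $u$ is interior to two retained intervals. The candidate for $i$ therefore has error at most $E(f)$.

If the middle block is $\{i,i+1\}$, then $V(P)$ is the orthogonal direct sum of the left and right spaces. So the halves of $f$ are fits retained in Step 3, and they satisfy (4.1). This proves optimality.

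For each middle block there are $N=O(n^{\kappa_2})$ patterns. Each is handled in $O(1)$ time, since it gives a least squares problem of bounded dimension whose coefficients come from the running sums.

The lower envelope of $N$ arcs, any two crossing at most twice, can be constructed in $O(N\alpha(N)\log N)$ time [14; 15, Chapter 6]. Ties between identical parabolas are broken by a fixed order. This bounds the cost of Step 2(c).

In Step 3(c), condition (4.1) means that $L(x_i)\ge L'(x_i)$ and $L(x_{i+1})\le L'(x_{i+1})$, or that both inequalities are reversed. For each alternative, sweep the fits in order of their values at $x_i$. Keep the left fits already passed in a balanced tree, ordered by $L(x_{i+1})$ and storing the least error in each subtree. Each right fit then finds its best partner in $O(\log N)$ time.

There are fewer than $2n$ middle blocks, and $\kappa_2+1=\lceil k/2\rceil$. The bound follows. ∎

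Finally, we note two questions that these arguments leave open. One is whether the linear bound for $k=3$ can be attained deterministically. The other is whether the exponent can be lowered to $\lfloor k/2\rfloor$ for odd $k\ge5$, as Theorem 4.5 does for $k=3$.
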